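# The optimal number of half-spaces for monotone bilevel split variational inequalities, and the price of the Lagrange multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-space methods for split variational inequalities replace each feasible set by a linearization of its defining function. We determine how many linearizations are needed. The operators are monotone and $L$-Lipschitz and are accessed by evaluation. Each set is given by one convex function whose subgradient is $\nu$-Hölder with constant $L_\nu$, where $0\le\nu\le1$. Some solution of norm at most $R$ has Lagrange multipliers at most $\tau$. Put $\Lambda=\tau L_\nu R^{\nu-1}/L$, and let $\varepsilon$ be the relative accuracy in the gap functions, the constraints and the coupling equation. If the domain space is infinite dimensional, $\varepsilon$ is small and $\Lambda/\varepsilon^2$ is large, the optimal number is of order $(\Lambda/\varepsilon^2)^{2/(1+3\nu)}$. The lower bound holds for randomized algorithms with any finite budget of operator evaluations. For $\nu=1$ the order is $\sqrt\Lambda/\varepsilon$, although $O(\sqrt{\Lambda/\varepsilon})$ linearizations suffice when the operators are known in full. An accelerated Tseng method with half-space projections attains the bound. For $\nu=1$, a restarted version converges strongly to the solution selected by a strongly monotone upper level, at the same order of cost.

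**Keywords:** Bilevel split variational inequality, half-space projection, Lagrange multiplier, oracle complexity

**MSC Classification:** 47J25, 47H05, 65K15, 90C60

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $T:H_1\to H_2$ be bounded and linear. For $B:H_1\to H_1$, the set $VI(C,B)$ consists of the points $x\in C$ with $\langle Bx,w-x\rangle\ge0$ for all $w\in C$. Given also $A:H_2\to H_2$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [2] is to

$$\text{find } x\in VI(C,B)\ \text{ such that }\ Tx\in VI(Q,A).\tag{1}$$

Denote its solution set by $\Gamma$. For a strongly monotone operator $F$, the bilevel problem (BSVIP) is to

$$\text{find } x\in\Gamma\ \text{ such that }\ \langle Fx,w-x\rangle\ge0\quad\text{for all } w\in\Gamma.\tag{2}$$

Anh, Anh and Muu [3] solved (2) by a subgradient extragradient method, and Huy et al. [4] used the method of Tseng [5]. Both project onto $C$ and $Q$.

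When $C=\{k\le0\}$ and $Q=\{h\le0\}$ with $k,h$ convex, one can follow Fukushima [6] and project onto half-spaces instead; see also [7]. Rabie, Olona and Ali [1] proposed this for (2). On the $H_2$ side, their step at a point $v_n$ is

$$\begin{cases}Q_n=\{y:\ h(v_n)+\langle h'(v_n),y-v_n\rangle\le0\},\\ y_n=P_{Q_n}(v_n-\lambda_nAv_n),\\ z_n=y_n-\lambda_n(Ay_n-Av_n).\end{cases}\tag{3}$$

Their analysis leaves two questions. First, it gives no rate, so the number of half-spaces that must replace the exact projections is unknown. Second, it needs $1-\tau^2-\mu^2>0$, where $\mu$ is a step parameter and $\tau$ enters the proof as the Lagrange multiplier at the solution. It is not clear whether the multiplier belongs to the problem or only to the proof.

For a single variational inequality, two results are known. Zhang, He and Muehlebach [8] reach accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations with no reference to a multiplier. Wu, Luo and Ouyang [9] use only $O(\varepsilon^{-1/2})$ linearizations of a smooth constraint, by reusing each half-space for many operator steps.

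We show that neither result extends to (1). Under Assumption 3, with $\Lambda$ as in the abstract and accuracy as in Definition 1, we obtain the following.

1. $O\big(1+(\Lambda/\varepsilon^2)^{2/(1+3\nu)}\big)$ half-spaces suffice (Theorem 8). The dependence on $\varepsilon$ is $\varepsilon^{-1}$ for smooth constraints and $\varepsilon^{-4}$ for nonsmooth ones.
2. This order is necessary if $\dim H_1=\infty$, $\varepsilon$ is small and $\Lambda/\varepsilon^2$ is large (Theorem 13). Neither randomization nor any finite budget of operator evaluations helps. The bound holds for every $T$ of norm one, already when $A=0$ and $Q$ is a known half-space. In particular, the multiplier cannot be removed.
3. For $\nu=1$, $O(1+\sqrt{\Lambda/\varepsilon})$ half-spaces suffice if $A$ and $B$ are known in full (Theorem 10). The loss in item 2 is therefore caused by access to the operators through evaluations. In dimension $d$, with bounded queries and the other parameters fixed, avoiding it requires $e^{\Omega(d)}$ such evaluations.
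4. For $\nu=1$, the optimal order is compatible with strong convergence to the solution of (2), for multipliers of any known size (Theorem 9).

The main contribution is the lower bound, which rests on the three-dimensional monotone operator of Lemma 11. Several other ingredients are borrowed.

- The hard constraint is the smoothed maximum of Nemirovski and Yudin [11] and Guzmán and Nemirovski [12]. Randomization is handled by approximate orthogonality, as in [13]. A related hardness result for simple bilevel minimization appears in [14].
- Our algorithm applies the sliding technique of Lan and Ouyang [10], in the half-space form of [9], to a penalized version of (1).
- The upper level is handled by hybrid steepest descent [15].

Section 2 collects standard facts, and Section 3 states the method. Section 4 proves the upper bounds and strong convergence. Section 5 constructs the worst-case example, and Section 6 concludes.

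## 2 Preliminaries

We write $a_+=\max\{a,0\}$. The projection onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\ w-P_Kx\rangle\le0\qquad(w\in K).\tag{4}$$

Let $\varphi$ be convex and 1-Lipschitz, and let $r>0$. The Moreau envelope $E(x)=\min_z\{\varphi(z)+\|z-x\|^2/(2r)\}$ is convex and differentiable, and $E'$ is $1/r$-Lipschitz with $\|E'\|\le1$. The minimizer $z$ is characterized by $(x-z)/r\in\partial\varphi(z)$, and then $E'(x)=(x-z)/r$; see [18].

**Lemma 1** (Minty; see [18]). Let $B$ be monotone and continuous, and let $x\in C$. Then $x\in VI(C,B)$ if and only if $\langle Bw,x-w\rangle\le0$ for all $w\in C$.

**Lemma 2** ([16]). Let $a_j\ge0$ satisfy $a_{j+1}\le(1-\alpha_j)a_j+\alpha_jd_j$, where $\alpha_j\in(0,1)$, $\sum\alpha_j=\infty$ and $\limsup d_j\le0$. Then $a_j\to0$.

## 3 Proposed Algorithm

**Assumption 3.** Let $L,L_\nu,\tau,R>0$ and $\nu\in[0,1]$.

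*Condition A.*

1. $C=\{k\le0\}$ and $Q=\{h\le0\}$, where $k,h$ are convex and continuous. They have subgradient selections $k',h'$ with $\|k'(x)-k'(v)\|\le L_\nu\|x-v\|^\nu$, and likewise for $h'$.
2. $A$ and $B$ are monotone and $L$-Lipschitz.
3. $\|T\|=1$. For $T\ne0$ this is a choice of unit in $H_2$.
4. There is $p\in C$ with $\|p\|\le R$ and $q:=Tp\in Q$, and there are $\tau_1,\tau_2\in[0,\tau]$, such that
$$-Bp\in\tau_1\partial k(p),\qquad -Aq\in\tau_2\partial h(q),\qquad \tau_1k(p)=\tau_2h(q)=0.$$

*Condition B* (used only for (2)). We have $\nu=1$, the operator $F$ is Lipschitz and $\kappa$-strongly monotone, and the point $p$ above solves (2).

Under Slater's condition, every point of $\Gamma$ satisfies item 4 for suitable $\tau$ and $R$.

**Definition 1.** Let $\operatorname{gap}_B(x)=\sup\{\langle Bw,x-w\rangle: w\in C,\ \|w\|\le R\}$, and define $\operatorname{gap}_A$ in the same way with $Q$. A pair $(x,y)$ is an *$\varepsilon$-solution* if

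$$\max\{\operatorname{gap}_B(x),\ \operatorname{gap}_A(y),\ \tau k(x),\ \tau h(y)\}\le\varepsilon LR^2\quad\text{and}\quad\|Tx-y\|\le\varepsilon R.$$

Replace $B$ by $B(R\,\cdot)/(LR)$ and $k$ by $\tau k(R\,\cdot)/(LR^2)$, do the same for $A$ and $h$, and replace $F$ by $F(R\,\cdot)$. **From now on we may therefore assume $L=R=\tau=1$ and $L_\nu=\Lambda$.** The subgradient inequality gives

$$0\le k(x)-k(v)-\langle k'(v),x-v\rangle\le\Lambda\|x-v\|^{1+\nu},\tag{5}$$

and likewise for $h$. It also gives, for all $x$ and $y$,

$$\langle Bp,x-p\rangle\ge-k(x)_+,\qquad\langle Aq,y-q\rangle\ge-h(y)_+.\tag{6}$$

We work in $H_1\times H_2$, with $z=(x,y)$ and $\mathbf p=(p,q)$. Put

$$\phi(z)=\tfrac12\|Tx-y\|^2,\qquad Mz=(Bx,Ay)+\nabla\phi(z).$$

The operator $M$ is 3-Lipschitz. We also write $a_t=t(t+1)/2$ and $\theta_t=2/(t+1)$, so that $a_t\theta_t=t$ and $a_t(1-\theta_t)=a_{t-1}$.

**Algorithm 4.**

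*Initialization.* Take $\varepsilon\in(0,1]$ and $z_0=\bar z_0$ with $\|z_0\|\le\sqrt2$. Set $\delta=\varepsilon/30$ and $S=\delta^{-2}$. Choose an integer $N$ with $N^{(1+3\nu)/2}\ge32\Lambda S$. For $t=1,\dots,N$, perform the following steps.

*Step 1.* Compute $v_t=(v_t^1,v_t^2)=(1-\theta_t)\bar z_{t-1}+\theta_tz_{t-1}$ and the half-spaces

$$C_t=\{x:k(v_t^1)+\langle k'(v_t^1),x-v_t^1\rangle\le0\},\qquad Q_t=\{y:h(v_t^2)+\langle h'(v_t^2),y-v_t^2\rangle\le0\}.$$

*Step 2.* Set $\gamma_t=St/a_N$, $m=m_t=\lceil3\gamma_t\rceil$ and $u_0=z_{t-1}$. For $s=1,\dots,m$, compute

$$\begin{cases}\lambda_s=\dfrac{\gamma_t}{m+s},\qquad c_s=\dfrac{z_{t-1}+(m+s-1)u_{s-1}}{m+s},\\[2mm] \zeta_{t,s}=P_{C_t\times Q_t}(c_s-\lambda_sMu_{s-1}),\\[1mm] u_s=\zeta_{t,s}-\lambda_s(M\zeta_{t,s}-Mu_{s-1}).\end{cases}$$

*Step 3.* Set $z_t=u_m$, $\ \tilde z_t=\frac1m\sum_s\zeta_{t,s}$ and $\bar z_t=(1-\theta_t)\bar z_{t-1}+\theta_t\tilde z_t$.

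*Output* $\bar z_N=(\bar x_N,\bar y_N)$.

**Algorithm 5** (bilevel version). Put $\tilde Fz=(Fx,0)+\nabla\phi(z)$ and $z^1=0$. For $j=1,2,\dots$, perform the following steps.

*Step 1.* Run Algorithm 4 from $z^j$, with $\varepsilon=2^{-j}$ and the least admissible $N=N_j$. Call its output $\bar z^j=(\bar x^j,\bar y^j)$.

*Step 2.* Let $z^{j+1}$ be the projection of $\bar z^j-j^{-1}\tilde F\bar z^j$ onto the ball of radius $\sqrt2$ centered at $0$.

**Remark 1.** We have $C\subset C_t$ and $Q\subset Q_t$, and all projections are explicit. In contrast with (3), the constraints are linearized at an average of the iterates, and each half-space serves for $m_t$ Tseng steps.

## 4 Convergence Analysis

Let $\hat C=\bigcap_tC_t\supset C$ and $\hat Q=\bigcap_tQ_t\supset Q$. Put

$$d_t=\|\tilde z_t-z_{t-1}\|,\qquad\Delta_t^2=\sum_{i\le t}d_i^2,\qquad S_t=\sum_{i\le t}\gamma_i=\frac{Sa_t}{a_N}.$$

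Let $\operatorname{avg}_t$ denote the average over the points $\zeta_{i,s}=(\zeta^1,\zeta^2)$ with $i\le t$, using the weights $\gamma_i/(m_iS_t)$. Their barycenter is $\bar z_t$. Define the affine functions

$$\mathcal E_t^1(w^1)=\operatorname{avg}_t\langle B\zeta^1,\zeta^1-w^1\rangle,\qquad\mathcal E_t^2(w^2)=\operatorname{avg}_t\langle A\zeta^2,\zeta^2-w^2\rangle.$$

By monotonicity,

$$\mathcal E_t^1(w^1)\ge\langle Bw^1,\bar x_t-w^1\rangle,\qquad\mathcal E_t^2(w^2)\ge\langle Aw^2,\bar y_t-w^2\rangle.\tag{7}$$

**Lemma 6.** Under Condition A, for all $w=(w^1,w^2)\in\hat C\times\hat Q$ and $1\le t\le N$,

$$S_t\big[\mathcal E_t^1(w^1)+\mathcal E_t^2(w^2)+\phi(\bar z_t)-\phi(w)\big]+\tfrac12\Delta_t^2\le\|z_0-w\|^2-\|z_t-w\|^2.\tag{8}$$

*Proof.* Fix $t$ and $s$, and write $\zeta=\zeta_{t,s}$. Since $c_s-\lambda_sMu_{s-1}-\zeta=c_s-u_s-\lambda_sM\zeta$, inequality (4) gives

$$2\lambda_s\langle M\zeta,\zeta-w\rangle\le2\langle c_s-u_s,\zeta-w\rangle=\chi(c_s)-\chi(u_s),$$

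where $\chi(u)=\|u-w\|^2-\|u-\zeta\|^2$ is affine in $u$. Multiplying by $m+s$, we get

$$2\gamma_t\langle M\zeta,\zeta-w\rangle\le\chi(z_{t-1})+(m+s-1)\chi(u_{s-1})-(m+s)\chi(u_s).$$

Because $3\gamma_t\le m$,

$$(m+s)\|u_s-\zeta\|^2\le\frac{9\gamma_t^2}{m+s}\|u_{s-1}-\zeta\|^2\le(m+s-1)\|u_{s-1}-\zeta\|^2.$$

Hence

$$2\gamma_t\langle M\zeta,\zeta-w\rangle+\|z_{t-1}-\zeta\|^2\le\|z_{t-1}-w\|^2+(m+s-1)\|u_{s-1}-w\|^2-(m+s)\|u_s-w\|^2.$$

Sum over $s$, divide by $2m$, and use the convexity of the squared norm:

$$\frac{\gamma_t}{m}\sum_s\langle M\zeta_{t,s},\zeta_{t,s}-w\rangle+\tfrac12d_t^2\le\|z_{t-1}-w\|^2-\|z_t-w\|^2.$$

Now sum over the outer iterations. Convexity of $\phi$ gives $\operatorname{avg}_t\langle\nabla\phi(\zeta),\zeta-w\rangle\ge\phi(\bar z_t)-\phi(w)$, and (8) follows. □

**Lemma 7.** Under Condition A, the quantity $V_t=k(\bar x_t)_++h(\bar y_t)_+$ satisfies

$$S_tV_t\le\tfrac14\Delta_t^2+\tfrac{1-\nu}8\qquad(1\le t\le N).\tag{9}$$

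*Proof.* The linearization of $k$ at $v_t^1$ is at most $k$ at $\bar x_{t-1}$, and it is nonpositive at the first component of $\tilde z_t$. Also $\bar z_t-v_t=\theta_t(\tilde z_t-z_{t-1})$. By (5),

$$a_tk(\bar x_t)\le a_{t-1}k(\bar x_{t-1})+\Lambda t\,\theta_t^\nu d_t^{1+\nu},$$

and the same holds for $h$. We have $t\theta_t^\nu\le2N^{1-\nu}$, and Hölder's inequality gives $\sum_{i\le t}d_i^{1+\nu}\le N^{(1-\nu)/2}\Delta_t^{1+\nu}$. Therefore $a_tV_t\le4\Lambda N^{3(1-\nu)/2}\Delta_t^{1+\nu}$. Since $S_t\le2Sa_t/N^2$,

$$S_tV_t\le8\Lambda SN^{-(1+3\nu)/2}\Delta_t^{1+\nu}\le\tfrac14\Delta_t^{1+\nu}.$$

Young's inequality completes the proof. □

**Theorem 8.** Under Condition A, Algorithm 4 returns an $\varepsilon$-solution. With the least admissible $N$, it evaluates each constraint and its subgradient at

$$N=\Big\lceil\big(28800\,\Lambda/\varepsilon^2\big)^{2/(1+3\nu)}\Big\rceil$$

points, and it evaluates $A,B,T,T^*$ at $O(\varepsilon^{-2}+N)$ points.

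*Proof.* Let $D=\|z_0-\mathbf p\|$, so that $D^2\le8$. By (6) and (7),

$$\mathcal E_t^1(p)\ge-k(\bar x_t)_+,\qquad\mathcal E_t^2(q)\ge-h(\bar y_t)_+.\tag{10}$$

Take $w=\mathbf p$ in (8), and use (9), (10) and $\phi(\mathbf p)=0$:

$$S_t\phi(\bar z_t)+\tfrac14\Delta_t^2+\|z_t-\mathbf p\|^2\le D^2+\tfrac{1-\nu}8\le9.\tag{11}$$

For $t=N$, (11) and (9) give

$$\|T\bar x_N-\bar y_N\|\le5\delta,\qquad V_N\le10\delta^2.\tag{12}$$

To bound the gap, we move a test point toward the solution until its penalty is negligible. Let $w'\in\hat C$, and put $w=(p+\delta(w'-p),\,q)$. Then

$$S\phi(w)\le\tfrac12\|w'-p\|^2,\qquad\|z_0-w\|^2\le16+2\|w'-p\|^2.$$

Since $\mathcal E_N^1$ is affine, (10) gives $\mathcal E_N^1(w^1)+\mathcal E_N^2(q)\ge\delta\,\mathcal E_N^1(w')-V_N$. Substituting in (8) and using (9), we obtain $S\delta\,\mathcal E_N^1(w')\le17+3\|w'-p\|^2$. Thus

$$\langle Bw',\bar x_N-w'\rangle\le\mathcal E_N^1(w')\le\delta\,(17+3\|w'-p\|^2).\tag{13}$$

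For $\|w'\|\le1$, the right side is at most $29\delta\le\varepsilon$. The test point $(p,\,q+\delta(w'-q))$ gives the same estimate for $A$.

Finally, there are $\sum_tm_t\le3S+N$ Tseng steps, each with two evaluations of $M$. □

**Remark 2.** Algorithm 4 uses $\tau,L_\nu,\nu$ only through $N$, because rescaling a constraint does not change its half-spaces. Inequality (13) bounds the maximum of $\mathcal E_N^1$ over $\hat C$ intersected with the unit ball. This maximum dominates $\operatorname{gap}_B(\bar x_N)$ and can be computed without further evaluations; the same holds for $A$. If $\tau,L_\nu,\nu$ are unknown, one may double $N$ until these two maxima, the constraint values and $\|T\bar x_N-\bar y_N\|$ meet their tolerances. When the tolerances are those of Definition 1, this multiplies the number of half-spaces by at most four.

**Theorem 9.** Under Conditions A and B, the sequence $\{\bar x^j\}$ of Algorithm 5 converges strongly to the solution $p$ of (2). Each $\bar z^j$ is a $2^{-j}$-solution, and it is reached after at most $j+340\sqrt\Lambda\,2^j$ evaluations of each constraint in total.

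*Proof.* The second statement follows from Theorem 8.

Put $D_j=\|z^j-\mathbf p\|\le\sqrt8$. Since $\nu=1$, inequality (11) shows that, within run $j$, we have $\|z_t-\mathbf p\|\le D_j$ for all $t$ and $\Delta_{N_j}\le2D_j$. The output is a convex combination of the points $\tilde z_t$ with weights at most $2/N_j$. Hence

$$\|\bar z^j-\mathbf p\|\le D_j+\frac2{N_j}\sum_td_t\le\big(1+4N_j^{-1/2}\big)D_j.\tag{14}$$

In particular, $\{\bar z^j\}$ is bounded.

Let $(x,y)$ be a weak cluster point of $\{\bar z^j\}$. By (12) and weak lower semicontinuity, $y=Tx$, $x\in C$ and $y\in Q$. By (13), its analogue for $A$, and Lemma 1, we have $x\in\Gamma$. Since $p$ solves (2), it follows that

$$\limsup_j\,\langle Fp,\,p-\bar x^j\rangle\le0.$$

For all $x,y$ we have $\|x\|^2+\|y\|^2\le3\|x\|^2+2\|Tx-y\|^2$. Therefore $\tilde F$ is strongly monotone with modulus $\kappa'=\min\{\kappa,1\}/3$. Moreover, $\tilde F\mathbf p=(Fp,0)$ and $\|\mathbf p\|\le\sqrt2$. Step 2 of Algorithm 5 thus gives

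$$D_{j+1}^2\le\Big(1-\frac{2\kappa'}j\Big)\|\bar z^j-\mathbf p\|^2+\frac2j\langle Fp,p-\bar x^j\rangle+O(j^{-2}).$$

The numbers $N_j$ grow geometrically, so (14) gives $\|\bar z^j-\mathbf p\|^2\le D_j^2+o(1/j)$. Lemma 2 now yields $D_j\to0$, and (14) yields $\bar z^j\to\mathbf p$. □

The next result shows that the constraints need not be evaluated this often if the operators are known. It uses a concave envelope related to Fitzpatrick's function [17]. It counts evaluations only and makes no claim about computing time.

**Theorem 10.** Let Condition A hold with $\nu=1$, and let $A,B,T$ be known in full. Then an $\varepsilon$-solution with $y=Tx$ can be found with $2\lceil\sqrt{32\Lambda/\varepsilon}\,\rceil$ evaluations of each constraint and its gradient.

*Proof.* Let $Z$ be the product of the closed unit balls of $H_1$ and $H_2$, and let $Z_T=\{(x,Tx):\|x\|\le1\}$. Put $M_0z=(Bx,Ay)$ and $\pi(z)=2k(x)_++2h(y)_+$. Define $\pi_v$ like $\pi$, with $k$ and $h$ linearized at $v$. By (5),

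$$0\le\pi_v\le\pi\le\pi_v+2\Lambda\|\cdot-v\|^2.$$

Let $\Phi(z,\cdot)$ be the least concave upper semicontinuous majorant on $Z$ of $w\mapsto\langle M_0w,z-w\rangle$. It is finite, and it is convex and Lipschitz in $z$. By monotonicity and (6),

$$\Phi(\mathbf p,w)\le\langle M_0\mathbf p,\mathbf p-w\rangle\le\pi(w).\tag{15}$$

Start from $z_0=\bar z_0=w_0=\bar w_0=0$. At step $t$, put

$$v_t=(1-\theta_t)\bar z_{t-1}+\theta_tz_{t-1},\qquad v_t'=(1-\theta_t)\bar w_{t-1}+\theta_tw_{t-1}.$$

Let $\xi_t=(z_t,w_t)$ be the saddle point on $Z_T\times Z$ of

$$t\big[\pi_{v_t}(z)+\Phi(z,w)-\pi_{v_t'}(w)\big]+4\Lambda\|z-z_{t-1}\|^2-4\Lambda\|w-w_{t-1}\|^2.$$

It exists by the minimax theorem on weakly compact convex sets. Set $\bar z_t=(1-\theta_t)\bar z_{t-1}+\theta_tz_t$, and define $\bar w_t$ in the same way.

Fix $w\in Z\cap(C\times Q)$ and put $\xi=(\mathbf p,w)$. The models $\pi_v$ vanish at $\mathbf p$ and at $w$. Strong convexity and strong concavity give

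$$t\big[\pi_{v_t}(z_t)+\pi_{v_t'}(w_t)+\Phi(z_t,w)-\Phi(\mathbf p,w_t)\big]\le4\Lambda\big(\|\xi_{t-1}-\xi\|^2-\|\xi_t-\xi\|^2-\|\xi_t-\xi_{t-1}\|^2\big).$$

As in Lemma 7,

$$a_t\pi(\bar z_t)\le a_{t-1}\pi(\bar z_{t-1})+t\,\pi_{v_t}(z_t)+4\Lambda\|z_t-z_{t-1}\|^2,$$

and the same holds for $\bar w_t$. Sum up to $N=\lceil\sqrt{32\Lambda/\varepsilon}\,\rceil$, and use Jensen's inequality, (15) and $\|\xi\|^2\le4$. This gives

$$\pi(\bar z_N)+\langle M_0w,\bar z_N-w\rangle\le16\Lambda/a_N\le\varepsilon.$$

By (6), the choice $w=\mathbf p$ bounds both constraint values by $\varepsilon$. The choices $w=(w',q)$ and $w=(p,w')$ bound the two gaps by $\varepsilon$. □

## 5 A Worst-Case Example

An *algorithm with budget $(N,N')$* knows $T$, $F$ and all the parameters. It evaluates $(k,k')$ and $(h,h')$ at no more than $N$ points each, and $A$ and $B$ at no more than $N'$ points each. It then returns an output. Each choice may be any measurable function of a random seed and the earlier answers. The budget is respected whatever the answers are.

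The construction has two parts. The constraint hides a direction $e$, in which its gradient at the solution has a component of size only about $\varepsilon^2$. The operator turns ignorance of $e$ into a gap of size $\varepsilon$, without revealing $e$. We begin with the operator.

**Lemma 11.** There is an absolute constant $K\ge1$ with the following property. For $0<\sigma\le1/7$ and $\rho=\sigma/16$, there is a monotone $K$-Lipschitz map $\Theta:\mathbb R^3\to\mathbb R^3$ such that

(a) $\Theta(\omega,\xi,\lambda)=(0,\xi_+,0)$ whenever $|\omega|\le\rho$ and $\lambda\le0$;

(b) $\Theta(\sigma+\rho,\ \sigma,\ -\rho)=(\sigma/4,\ 0,\ 0)$;

(c) $\Theta(\sigma+\rho,\ \sigma+2\rho-\frac12,\ \frac12)=(\frac{\sigma+2\rho}4-\frac12,\ \frac12,\ \frac12)$.

*Proof.* Let $g(\psi,\lambda)=\lambda^2/\max\{\lambda,-\psi\}$ for $\lambda>0$, and let $g(\psi,\lambda)=0$ for $\lambda\le0$. This function is nondecreasing and 1-Lipschitz in $\psi$, and 2-Lipschitz in $\lambda$. With $\psi=\xi-\omega$, define the Lipschitz map

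$$\Theta_0(\omega,\xi,\lambda)=\Big(\frac\omega4-g(\psi,\lambda),\ \ (\psi+\lambda_+)_++g(\psi,\lambda),\ \ \lambda_+\Big).$$

It is smooth on four open regions whose union has full measure. We evaluate the quadratic form of its Jacobian at a vector $(\dot\omega,\dot\xi,\dot\lambda)$, writing $\dot\psi=\dot\xi-\dot\omega$.

| Region | Quadratic form |
|---|---|
| $\lambda>0,\ \psi>-\lambda$ | $(\dot\psi+\dot\lambda+\dot\omega/2)^2$ |
| $\lambda>0,\ \psi<-\lambda$ | $\dot\omega^2/4+(\dot\lambda-\lambda\dot\psi/\psi)^2$ |
| $\lambda<0,\ \psi>0$ | $(\dot\psi+\dot\omega/2)^2$ |
| $\lambda<0,\ \psi<0$ | $\dot\omega^2/4$ |

All four forms are nonnegative, so $\Theta_0$ is monotone.

Next we make the map insensitive to small values of $\omega$. The first component of $\Theta_0$ increases in $\omega$ with slope at least $1/4$. It therefore has a unique zero $\omega^0(\xi,\lambda)$,which is a Lipschitz function and vanishes for $\lambda\le0$. Let $\tilde\omega$ be the projection of $\omega^0(\xi,\lambda)$ onto $[\omega-\rho,\omega+\rho]$, and put

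$$\Theta(\omega,\xi,\lambda)=\Theta_0(\tilde\omega,\xi,\lambda).$$

Its Lipschitz constant is bounded independently of $\rho$.

The difference $\omega-\tilde\omega$ lies in $[-\rho,\rho]$. It equals $\rho$ when the first component $\Theta^1$ is positive, and $-\rho$ when $\Theta^1$ is negative. Thus $\omega-\tilde\omega\in\partial(\rho|\cdot|)(\Theta^1)$. Take two points $X,Y$, and let $\tilde X,\tilde Y$ be obtained by replacing $\omega$ with $\tilde\omega$. Then

$$\langle\Theta X-\Theta Y,X-Y\rangle\ge\langle\Theta_0\tilde X-\Theta_0\tilde Y,\tilde X-\tilde Y\rangle\ge0.$$

In (a) we have $\tilde\omega=0$, and in (b) we have $\tilde\omega=\sigma$. In (c), the value $\omega=\sigma+2\rho$ gives $\psi=-\frac12$ and $g=\frac12$, so the first component of $\Theta_0$ is negative there. Hence $\omega^0>\sigma+2\rho$ and $\tilde\omega=\sigma+2\rho$. The three formulas follow by substitution. □

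For the constraint, fix $N\ge1$ and orthonormal vectors $b_1,\dots,b_{2N}$. Put $r=N^{-3/2}/75$ and $e=N^{-1/2}\sum_{i>N}b_i$. Let $E_j$ be the Moreau envelope, with parameter $r$, of

$$\varphi_j(x)=\max_{i\le j}\big(-\langle x,b_i\rangle-5ri\big).$$

It depends on $x$ only through the numbers $\langle x,b_i\rangle$ with $i\le j$.

**Lemma 12.** Let $z^*=\sum_{i\le2N}(25N-5i)\,r\,b_i$ and $p=z^*-rN^{-1/2}e$.

(a) $\|p\|\le\frac12$, $\ \langle p,e\rangle\ge\frac16$ and $E_{2N}'(p)=-N^{-1/2}e$. The numbers $\langle p,e\rangle$ and $E_{2N}(p)$ depend only on $N$.

(b) $E_{2N}'$ is $\nu$-Hölder with constant $150N^{3\nu/2}$.

(c) If $|\langle x,b_i\rangle|\le r$ for all $i\ge j$, then $E_{2N}$ and $E_j$ have the same value and gradient at $x$.

*Proof.* (a) The coordinates of $p$ lie in $[14Nr,25Nr]$, which gives the two bounds. All pieces of $\varphi_{2N}$ are active at $z^*$. Hence $(p-z^*)/r=-\frac1N\sum_{i>N}b_i$ belongs to $\partial\varphi_{2N}(z^*)$, which gives the gradient. The last assertion holds because the coordinates of $p$ depend only on $N$.

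(b) Two gradients differ by at most $\min\{2,\|x-v\|/r\}\le2r^{-\nu}\|x-v\|^\nu$.

(c) The minimizers defining both envelopes lie within distance $r$ of $x$. On that ball, piece $j$ is at least $-2r-5rj$, and every later piece is at most $-3r-5rj$. So $\varphi_{2N}=\varphi_j$ there. □

**Theorem 13.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\|T\|=1$, $F=I$, $\nu\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$, and let $N\ge1$ satisfy

$$N^{(1+3\nu)/2}\le c_0\Lambda/\varepsilon^2.$$

Consider an algorithm with budget $(N,N')$, where $N'$ is any finite number. Say that it *succeeds* if the first component $x$ of its output satisfies

$$\operatorname{gap}_B(x)\le\varepsilon\quad\text{and}\quad\operatorname{dist}(Tx,Q)\le2\varepsilon.\tag{16}$$

(a) If $\dim H_1=\infty$, then for each $\eta>0$ there is an instance on which it succeeds with probability at most $\eta$.

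(b) Suppose that $\dim H_1=d\ge4N+4$, and that its queries in $H_1$ and its output $x$ always have norm at most $\bar R$. Then there is an instance on which it succeeds with probability at most

$$2(2N+1)(N+N'+1)\exp\Big(-\frac{d\,\varepsilon^2}{4N^3\bar R^2}\Big).$$

These instances satisfy Condition A and Slater's condition, and also Condition B when $\nu=1$. In them $A=0$, the function $h$ is linear and may be disclosed in advance, and every $\varepsilon$-solution satisfies (16).

*Proof.* Put

$$\sigma=8(K+3)\varepsilon,\qquad\rho=\frac{\sigma}{16},\qquad\varepsilon_0=\frac1{56(K+3)},\qquad c_0=\frac1{19200(K+3)^2}.$$

Then $\sigma\le1/7$ and $300\sigma^2N^{(1+3\nu)/2}\le\Lambda$.

*Step 1: the instances.* Since $\|T^*\|=1$, there is $y^\circ\in H_2$ with $\sqrt2\le\|y^\circ\|\le2$ and $\|T^*y^\circ\|=\sqrt2$. Choose orthonormal vectors $e_1,e_2$ with $e_1+e_2=T^*y^\circ$. Set

$$A=0,\qquad h(y)=-\langle y,y^\circ\rangle.$$

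An $\varepsilon$-solution has $\operatorname{dist}(y,Q)\le\varepsilon$ and $\|Tx-y\|\le\varepsilon$, so it satisfies (16).

Let $b_1,\dots,b_{2N},e'$ be orthonormal and orthogonal to $e_1,e_2$. They will be chosen in Step 3. With $p$ as in Lemma 12, put

$$\beta=\frac{\sigma+\rho}{\langle p,e\rangle}\le7\sigma\le1,\qquad\alpha=\frac{\sqrt N\beta\sigma}{4K}\le2\sigma^2\sqrt N.$$

These two numbers do not depend on the vectors chosen. Define $Jx=(\beta\langle x,e\rangle,\langle x,e_1\rangle,\langle x,e'\rangle)$ and

$$Bx=\frac1KJ^*\Theta\big(Jx+(0,\sigma,-\rho)\big)+\frac{e_2}{2K},\qquad k_j(x)=\alpha\big(E_j(x)-E_{2N}(p)\big)-\frac{\langle x,e_2\rangle}{2K}.$$

The constraint is $k=k_{2N}$.

Since $\|J\|\le1$, the operator $B$ is monotone and 1-Lipschitz. By Lemma 12(b), the Hölder constant of $k'$ is at most $300\sigma^2N^{(1+3\nu)/2}\le\Lambda$. By Lemmas 11(b) and 12(a),

$$Bp=\frac{\beta\sigma}{4K}\,e+\frac{e_2}{2K}=-k'(p),\qquad k(p)=0,\qquad h(Tp)=0.$$

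Thus Condition A holds with $\tau_1=1$ and $\tau_2=0$.

Slater's condition holds because $k(p+e_2)<0$ and $h(y^\circ)<0$. Comparing $e_2$-components shows that every solution has multiplier $\tau_1=1$. Hence Condition A also holds at the solution of least norm, which solves (2) for $F=I$.

*Step 2: points that miss the hidden directions.* Put $\varrho=\varepsilon N^{-3/2}$, so that $\varrho\le r$ and $\sqrt N\varrho\le\rho$. Call a point $x$ *blind* if $|\langle x,b_i\rangle|\le\varrho$ for all $i>N$ and $|\langle x,e'\rangle|\le\varrho$. For a blind point, $|\beta\langle x,e\rangle|\le\rho$ and $|\langle x,e'\rangle|\le\rho$. By Lemma 11(a),

$$Bx=B^0x:=\frac{(\langle x,e_1\rangle+\sigma)_+}{K}\,e_1+\frac{e_2}{2K}.\tag{17}$$

This expression involves none of the hidden vectors.

We claim that no blind point satisfies (16). Consider the test point

$$w=p+(2\rho-\tfrac12)e_1+(\tfrac12+\rho)e'.$$

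It has $k(w)=0$ and $\|w\|\le1$. Lemma 11(c) gives

$$\begin{aligned}K\langle Bw,x-w\rangle&=\Big(\frac12-\frac{\sigma+2\rho}4\Big)\big(\sigma+\rho-\beta\langle x,e\rangle\big)+\frac12\big(\langle x,e'\rangle-3\rho\big)+\frac12\langle x,e_1+e_2\rangle\\&\ge\frac\sigma4-2\rho+\frac12\langle Tx,y^\circ\rangle.\end{aligned}$$

If $\operatorname{dist}(Tx,Q)\le2\varepsilon$, then $\langle Tx,y^\circ\rangle\ge-4\varepsilon$. The last expression is then at least $\sigma/8-2\varepsilon=(K+1)\varepsilon$. Hence $\operatorname{gap}_B(x)>\varepsilon$, which proves the claim.

*Step 3: choice of the hidden directions.* We may assume that the algorithm makes exactly $N$ queries to $k$. Define an *ideal run* as follows. Queries to $B$ are answered by $B^0$, and the $j$-th query $X_j$ to $k$ is answered by $(k_j(X_j),k_j'(X_j))$. Then $X_j$ depends only on the seed and $b_1,\dots,b_{j-1}$. The whole ideal run depends only on the seed and $b_1,\dots,b_N$.

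Choose the hidden vectors one after another, each orthogonal to $e_1,e_2$ and to its predecessors. We aim at the following events in the ideal run.

- For $i\le N$: $|\langle X_j,b_i\rangle|\le\varrho$ for all $j\le i$.
- For each $b\in\{b_{N+1},\dots,b_{2N},e'\}$: $|\langle X,b\rangle|\le\varrho$ whenever $X$ is a query to $k$, a query to $B$, or the output $x$.

Each of these $2N+1$ events concerns at most $N+N'+1$ random vectors. These random vectors are already defined when the corresponding direction is chosen.

In case (a), take an orthonormal sequence $(f_n)$ in the available subspace. By Bessel's inequality, $\langle X,f_n\rangle\to0$ for every value of the seed, hence also in probability. So some $f_n$ makes the event fail with probability at most $\eta/(2N+1)$.

In case (b), the available subspace has dimension at least $d/2$. A uniformly random unit vector $b$ in it satisfies

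$$\Pr\big(|\langle X,b\rangle|>\varrho\big)\le2e^{-d\varrho^2/(4\bar R^2)}$$

by the spherical cap bound [19, Lemma 2.2]. By averaging, some fixed $b$ makes the event fail with probability at most $N+N'+1$ times this number.

Suppose that all the events occur. By Lemma 12(c) and (17), every ideal answer is the true answer for the instance of Step 1. By induction on the queries, the true run coincides with the ideal run. Its output is blind, so it fails by Step 2. A union bound proves (a) and (b). □

**Corollary 14.** Let $\dim H_1=\infty$, $\|T\|=1$, $0<\varepsilon\le\varepsilon_0$ and $\Lambda\ge\varepsilon^2/c_0$. Let $\mathcal N$ be the least $N$ for which some algorithm with budget $(N,N')$, $N'<\infty$, finds an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Condition A. Then, with absolute constants and in the original units,

$$\mathcal N\asymp\left(\frac{\tau L_\nu R^{\nu-1}}{L\,\varepsilon^2}\right)^{2/(1+3\nu)}.$$

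*Proof.* Combine Theorems 8 and 13(a). □

**Remark 3.** The criterion (16) places no condition on $k(x)$, and in the original units it does not involve $\tau$. The instances above satisfy $\|B0\|\le LR$ and $\|k'\|\le L_\nu R^\nu+LR/\tau$, so their data stay bounded as $\tau\to\infty$. Thus, for any fixed $\varepsilon\le\varepsilon_0$, no complexity bound for (1) can be independent of the multiplier. The only difference from a single variational inequality is one known linear inequality, which some solution is promised to satisfy.

## 6 Conclusion

For monotone Lipschitz operators accessed by evaluation, and an infinite-dimensional domain space, we have determined up to constants the number of half-spaces needed for the split variational inequality problem. With smooth constraints it is of order $\sqrt{\tau L_1/L}\,/\varepsilon$, in the range of Corollary 14. The multiplier that appears in the analysis of [1] is therefore part of the problem. It need not be small, but its square root must be paid for. The order $\varepsilon^{-1/2}$ known for a single variational inequality is recovered when the operators are known in full, and no finite budget of operator evaluations can replace that knowledge.

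The method requires $L$, $R$ and $\|T\|$. Strong convergence is proved only for $\nu=1$ with a known bound on $\Lambda$, and no rate in norm is claimed. We also make no optimality claim for the number of operator evaluations.

## References

[1] Rabie, M.E.A., Olona, M.A., Ali, Z.I.: A novel approach for the solvability of monotone bilevel framework for split variational inequality problems within Hilbert setting optimization. Research Square preprint (2026). doi:10.21203/rs.3.rs-9263330/v1

[2] Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)

[3] Anh, P.K., Anh, T.V., Muu, L.D.: On bilevel split pseudomonotone variational inequality problems with applications. Acta Math. Vietnam. **42**, 413–429 (2017)

[4] Huy, P.V., Van, L.H.M., Hien, N.D., Anh, T.V.: Modified Tseng's extragradient methods with self-adaptive step size for solving bilevel split variational inequality problems. Optimization **71**, 1721–1748 (2022)

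[5] Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)

[6] Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)

[7] He, S., Dong, Q.-L., Tian, H.: Relaxed projection and contraction methods for solving Lipschitz continuous monotone variational inequalities. Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **113**, 2773–2791 (2019)

[8] Zhang, L., He, N., Muehlebach, M.: Primal methods for variational inequality problems with functional constraints. Math. Program. (2025)

[9] Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)

[10] Lan, G., Ouyang, Y.: Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996 (2021)

[11] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

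[12] Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)

[13] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)

[14] Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)

[15] Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)

[16] Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)

[17] Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)

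[18] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[19] Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
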